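\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\title{Convex Selectors and the Limits of Enhanced Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the nonzero coefficients of an $s$-sparse linear model are large enough, nonconvex methods remove the factor $\log p$ from the rate of convergence. We ask whether this can be done by minimizing a convex function of the residual vector plus a convex function of the coefficient vector. Both functions are arbitrary and may depend on the design, so the Lasso and the Dantzig selector are special cases. Suppose that the errors are Gaussian, the design is standard Gaussian, $p\ge\max\{4n,s^2\}$, $n\ge Cs\log p$, and the signal strength threshold is a large constant multiple of $\sigma\{(\log p)/n\}^{1/2}$. We prove that the minimax prediction rate of this class is
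\[
\sigma^2\big\{s/n+(s\log p/n)^2\big\}.
\]
Hence a convex selector can attain the oracle rate if and only if $n$ is at least of order $s(\log p)^2$. The upper bound is attained by a randomized second-order cone program of polynomial size. The lower bound holds for every design with bounded sparse eigenvalues, and for stronger signals it loses only a squared logarithm of the signal strength. For such designs we also prove that, at every signal strength, a convex selector without false discoveries has worst-case prediction loss at least $\{2-o(1)\}\sigma^2s\log(p/s)/n$ as $p/s\to\infty$.
\end{abstract}

\section{Introduction}\label{Sec1}

In a linear model with $n$ observations, $p$ covariates and $s$ nonzero coefficients, an oracle who knows the support achieves a squared prediction loss of order $\sigma^2s/n$. The Lasso and the Dantzig selector come within a factor $\log p$ of this rate (Cand\`es and Tao, 2007; Bickel et al., 2009). Without further assumptions such a factor is unavoidable (Raskutti et al., 2011). In ultra-high dimensions, where $\log p$ grows as a power of $n$, it changes the polynomial order of the rate.

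Kong et al.\ (2016) reduced $\log p$ to $\log n$ when the nonzero coefficients are at least of order $(\log p)/(n\log n)^{1/2}$, a property they called enhanced consistency. Their constrained Dantzig selector tightens the constraints on the selected covariates and searches a thresholded parameter space. Both modifications destroy convexity. The same is true of the other methods known to remove $\log p$, which use concave penalties, thresholding or several stages (Fan and Li, 2001; Zhang, 2010; Feng and Zhang, 2019; Ndaoud, 2020). For well-conditioned designs, the best of them attain the oracle rate with $n$ of order $s\log p$ and signals of order $\sigma\{(\log p)/n\}^{1/2}$. When $\log(p/s)\asymp\log p$, this order of signal strength cannot be lowered (Ndaoud, 2019).

Kong et al.\ (2016) ended by asking how far the phenomenon extends among regularization methods. For convex methods the usual expectation is that it does not extend, because shrinkage strong enough to suppress $p$ noise variables must bias the signals. Bellec (2018) proved this for the Lasso and developed lower bounds for seminorm penalties. When $n$ is proportional to $p$, Celentano and Montanari (2022) obtained a barrier for symmetric convex penalties, and Tan et al.\ (2026) treated separable penalties under rotationally invariant designs. Zhang et al.\ (2017) gave lower bounds for separable penalties under ill-conditioned designs, and Su et al.\ (2017) quantified the false discoveries of the Lasso. These results all concern the squared error loss. They do not apply to a method that changes the way the residuals are measured, as Dantzig-type selectors do.

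In this paper we allow every convex loss and every convex penalty, and we make three contributions. First, we show that the expectation above is false. For standard Gaussian designs with $p\ge4n$ and $n\ge Cs\log p$, and for signals above $C\sigma\{(\log p)/n\}^{1/2}$, we construct a convex loss and a convex penalty whose minimizers have prediction loss of order $\sigma^2\{s/n+(s\log p/n)^2\}$. Second, we prove that no convex loss and convex penalty can improve this rate when the signal threshold is of that minimal order and $p\ge s^2$. The exact price of convexity is then one extra factor $\log p$ in the sample size needed for the oracle rate. Third, we show that the expectation is correct for selectors with few false discoveries. Under bounded sparse eigenvalues, they pay the full factor $2\log(p/s)$ however strong the signals are. In particular, when $\log(p/s)\asymp\log p\gg\log n$, no convex selector has both the sparsity and the rate of the constrained Dantzig selector.

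Section \ref{Sec2} defines the class and constructs the optimal selector. Section \ref{Sec3} states the main results. Section \ref{Sec4} writes the selector as a cone program and in Dantzig form, and Section \ref{Sec5} discusses what remains open. The proofs are in the Appendix.

\section{Convex selectors}\label{Sec2}

Consider the linear regression model
\begin{equation}\label{model}
y=X\beta_0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\end{equation}
where the $n\times p$ design matrix $X$ is independent of $\varepsilon$. For $s\ge1$ and $\lambda\ge0$, the parameter space is
\[
\cB(s,\lambda)=\{\beta\in\R^p:\ \|\beta\|_0\le s,\ \ |\beta_j|\ge\lambda\text{ whenever }\beta_j\ne0\}.
\]
We write $\|\cdot\|$ for the Euclidean norm and put $\lambda_*=\sigma\{(\log p)/n\}^{1/2}$. The prediction loss and the number of false positives of an estimator are
\[
\PL(\hb)=n^{-1}\|X(\hb-\beta_0)\|^2,\qquad \FP(\hb)=|\supp(\hb)\setminus\supp(\beta_0)|.
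\]

A \emph{convex selector} is a program
\begin{equation}\label{class}
\hb\in\argmin_{\beta\in\R^p}\ \{\ell(y-X\beta)+g(\beta)\},
\end{equation}
where $\ell:\R^n\to(-\infty,\infty]$ and $g:\R^p\to(-\infty,\infty]$ are proper, closed and convex. The pair $(\ell,g)$ may depend on $X$, $s$, $\lambda$, $\sigma$ and independent randomization, but not on $y$. When we say that $\hb$ satisfies a bound, we mean that the minimum is finite and attained and that every minimizer satisfies the bound. Some such convention is needed, since every vector is a minimizer when $\ell=g=0$. Our lower bounds in fact hold for the minimizer of least norm.

The Dantzig selector has $g=\|\cdot\|_1$, with $\ell(u)=0$ if $\|n^{-1}X^Tu\|_\infty\le\lambda_1$ and $\ell(u)=\infty$ otherwise. The class also contains the Lasso, the square-root Lasso, the elastic net, Slope, and penalized Huber and quantile regression. It matters that $y$ enters only through the residual. If $y$ may enter a convex program freely, essentially any continuous map of $y$ can be produced (Baes et al., 2008).

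We now construct the selector that will be shown to be optimal. Take $\sigma=1$; in general, use $\ell(u/\sigma)$ and $g(\beta/\sigma)$. The aim is to imitate the constrained Dantzig selector by putting tight constraints on the selected covariates and loose ones on the others. The obstacle is that $\ell$ sees only the residual and does not know which covariates are selected. We therefore let the penalty leave small marks on the residual, which the loss can read. The following lemma provides one such mark, at a squared cost of order $1/d$, in a block of $d$ residuals.

\begin{lemma}\label{L1}
Let $\gamma=10^{-8}$, $\tau=1/(2\gamma\sqrt d)$ and $W=8\cdot10^5\tau$. There is an absolute constant $d_0$ such that for each $d\ge d_0$ there are vectors $a_1,\ldots,a_J\in\R^d$, with $J\le e^d$ and $\|a_l\|\le2$, having the following property. Define
\begin{gather*}
F(u)=\max\{\gamma\|u\|,\,a_1^Tu,\ldots,a_J^Tu\},\qquad V(u)=\{\tau-F(u)+\gamma\|u\|\}_+,\\
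\psi_0=2F,\qquad \psi_1=2F+V,\qquad \cK=W\conv\{0,a_1,\ldots,a_J\}.
\end{gather*}
If $z\sim N(0,\sigma_z^2I_d)$ with $1\le\sigma_z\le2$, then with probability at least $0.99$,
\begin{equation}\label{good}
V(z)=0,\quad\text{and}\quad V(z-e)\ge\tau/2\ \text{ for every } e\in\argmin_{e'\in\cK}\psi_1(z-e').
\end{equation}
\end{lemma}

The detector $V$ takes values in $[0,\tau]$ and is not convex. However, $\psi_0$ and $\psi_1=\max\{2F,\,F+\gamma\|\cdot\|+\tau\}$ are both convex and $4$-Lipschitz. The vectors $a_l$ are drawn at random, in the spirit of the random polytopes of Nazarov (2003).

Put
\[
m=\lceil1200\log p\rceil,\qquad k=100sm,\qquad d=\min\{\lfloor n/(2k)\rfloor,\ d_0+\lfloor\log p\rfloor\}.
\]
Split the observations into blocks $1,\ldots,k$ of size $d$ and a block $0$ of size $n-kd\ge n/2$. For $u\in\R^n$, let $u_i$ be its part in block $i$. Let $X_i$ be the corresponding rows of $X$, and $x_{0j}$ the $j$th column of $X_0$. Arrange blocks $1,\ldots,k$ in $m$ layers of $100s$ blocks. As in a Bloom filter (Bloom, 1970), each covariate $j$ independently draws one block uniformly from each layer. Call the resulting set of $m$ blocks $\cN_j$, and for $\xi\in[0,\infty)^p$ let
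\[
c_i(\xi)=\min\Big\{1,\sum_{j:\,i\in\cN_j}\xi_j\Big\}.
\]
The tuning parameters are
\[
\nu=20(n\log p)^{1/2},\qquad \omega=400\{(\log p)/n\}^{1/2},\qquad \rho=m\sqrt d\,\tau/4,\qquad h=16m\sqrt d\,W/\nu.
\]
With $X^+$ the Moore--Penrose inverse of $X$, the loss and the penalty are
\begin{align}
\ell(u)&=\max_{\xi\in[0,1]^p}\Big[\sum_{j=1}^p\xi_j\big(\omega|x_{0j}^Tu_0|-\rho\big)+\sqrt d\sum_{i=1}^k\big\{\psi_0(u_i)+c_i(\xi)V(u_i)\big\}\Big],\label{loss}\\
g(\beta)&=\min_{b,t,e}\big\{\nu\|t\|_1:\ \beta=b+X^+e,\ \ |b_j|\le t_j\ (j\le p),\ \ e_0=0,\ \ e_i\in c_i(t/h)\cK\ (1\le i\le k)\big\}.\label{pen}
\end{align}
Since $\psi_0+cV=(1-c)\psi_0+c\psi_1$, the loss is a maximum of convex functions. The constraint on $e_i$ says that $e_i=\sum_l\alpha_{il}a_l$ with $\alpha_{il}\ge0$ and $\sum_l\alpha_{il}\le Wc_i(t/h)$. Thus \eqref{pen} is a linear program, its minimum is attained, and $g$ is finite and convex.

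The mechanism is as follows. Once $|b_j|\ge h$, the penalty allows the blocks in $\cN_j$ to be perturbed at no charge. The optimal perturbation switches on $V$ in those blocks. The loss responds by setting $\xi_j=1$, which forces $x_{0j}^Tu_0=0$ and cancels the shrinkage of $b_j$. The total squared size of the perturbations is of order $k/d$, which is of order $s+(s\log p)^2/n$.

\section{Main results}\label{Sec3}

\subsection{The minimax rate of convex selectors}

Let $X$ have independent $N(0,1)$ entries. Define $\mathcal R(s,\lambda)$ as the infimum of all $R$ for which some convex selector satisfies
\[
\inf_{\beta_0\in\cB(s,\lambda)}\pr\{\PL(\hb)\le R\}\ge1/2.
\]
The probability is over the design, the errors and any randomization.

\begin{theorem}\label{T1}
There are absolute constants $c,C,C_0>0$ such that, if $p\ge\max\{4n,s^2\}$, $n\ge C_0s\log p$ and $\lambda\ge C_0\lambda_*$, then
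\[
c\sigma^2\Big\{\frac sn+\frac1{\log^2(\lambda/\lambda_*)}\Big(\frac{s\log p}n\Big)^2\Big\}\ \le\ \mathcal R(s,\lambda)\ \le\ C\sigma^2\Big\{\frac sn+\Big(\frac{s\log p}n\Big)^2\Big\}.
\]
In particular, if $\lambda/\lambda_*$ is also bounded above, then $\mathcal R(s,\lambda)\asymp\sigma^2\{s/n+(s\log p/n)^2\}$.
\end{theorem}

Bounding $\lambda/\lambda_*$ restricts only the threshold. The coefficients themselves may be arbitrarily large. In this case Theorem \ref{T1} identifies three transitions. A convex selector can improve on the order $s(\log p)/n$ exactly when $n\gg s\log p$. It can match the rate $s(\log n)/n$ of the constrained Dantzig selector exactly when $n\log n\gtrsim s(\log p)^2$. It can attain the oracle rate exactly when $n\gtrsim s(\log p)^2$. The second condition coincides with the sparsity range that Kong et al.\ (2016, Section 3.2) derive from their signal strength assumption when $\|\beta_0\|$ is bounded.

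For example, let $s$ be fixed, $\log p\asymp n^\alpha$ with $0<\alpha<1$, and $C_0\lambda_*\le\lambda\le\sigma n^{O(1)}$. If $\alpha\le1/2$, the oracle rate $1/n$ is attainable. If $\alpha>1/2$, the best convex rate is $n^{2\alpha-2}$ up to a factor $\log^2n$, while nonconvex methods still attain $1/n$.

The upper bound comes from the following nonasymptotic result.

\begin{theorem}\label{T2}
Let $X$ have independent $N(0,1)$ entries. There are absolute constants $C,C_0$ such that, if $p\ge4n$, $n\ge C_0s\log p$ and $\beta_0\in\cB(s,C_0\lambda_*)$, then for every $x>0$ the selector \eqref{loss}--\eqref{pen} satisfies
\[
\PL(\hb)+\|\hb-\beta_0\|^2\le C\sigma^2\Big\{\frac{s+x}n+\Big(\frac{s\log p}n\Big)^2\Big\}
\]
with probability at least $1-e^{-x}-C/p$.
\end{theorem}

\subsection{A lower bound for all convex losses and penalties}

The lower bounds hold for fixed designs under the following sparse eigenvalue condition.

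\begin{condition}\label{C1}
For some $\kappa\in(0,1]$, we have $\kappa\|\delta\|\le n^{-1/2}\|X\delta\|\le\kappa^{-1}\|\delta\|$ whenever $\|\delta\|_0\le2s$.
\end{condition}

Write $L=\log\lfloor p/s\rfloor$. In the next two theorems, $\beta_0$ is drawn from a prior on $\cB(s,\lambda)$ that depends only on $(n,p,s,\lambda,\sigma,\kappa)$. Each conclusion therefore also holds at some fixed $\beta_0\in\cB(s,\lambda)$.

\begin{theorem}\label{T3}
Assume Condition \ref{C1}, $L\ge10$ and $sL\le n$, and let $\Lambda=\log\{e+n\lambda^2/(\sigma^2L)\}$. There are a constant $c=c(\kappa)>0$ and a prior under which every convex selector has
\[
\pr\Big[\PL(\hb)\le c\sigma^2\Big\{\frac sn+\Big(\frac{sL}{n\Lambda}\Big)^2\Big\}\Big]\le\frac14.
\]
\end{theorem}

No smoothness, separability or symmetry of $\ell$ or $g$ is assumed. In this generality the fitted values obey no Lipschitz bound in $y$, so the concentration arguments used for penalized least squares are unavailable. We use instead a volume inequality for the fitted values, Lemma \ref{L2} in the Appendix.

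\subsection{Selectors with few false discoveries}

\begin{theorem}\label{T4}
Assume Condition \ref{C1} and $L\ge10$. There are a constant $C=C(\kappa)$ and a prior under which, for every convex selector and every integer $f\ge0$,
\[
\pr\Big[\FP(\hb)\le f\ \text{ and }\ \PL(\hb)\le\frac{\sigma^2}n\Big\{2sL-2f\log\Big(L+\frac{\sqrt n\,\lambda}\sigma\Big)-Cs\sqrt L\Big\}\Big]\le\frac14.
\]
\end{theorem}

When $f=0$ the bound does not involve $\lambda$. Thus, as $p/s\to\infty$, no signal strength allows a convex selector to combine selection consistency with the oracle rate uniformly over $\cB(s,\lambda)$. The leading constant $2$ is that of soft thresholding under an orthogonal design.

Kong et al.\ (2016) bound the number of falsely discovered signs of their selector by $O\{s(\lambda_*/\lambda)^2\}$. Take $f$ of this order, $\lambda\ge\lambda_*$ and $L\asymp\log p\to\infty$. Then $f\log(L+\sqrt n\lambda/\sigma)=O(s\log L)$, uniformly in $\lambda$. A convex selector with the same sparsity guarantee therefore has worst-case loss at least $\{2-o(1)\}\sigma^2sL/n$. When $\log p\gg\log n$, their two guarantees cannot hold together for any program \eqref{class}.

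There is no conflict with Theorem \ref{T2}. Its proof shows that each solution is a sign-consistent least squares estimator plus a perturbation $X^+e$, which is small but need not be sparse.

\section{Implementation}\label{Sec4}

The maximum in \eqref{loss} is a linear program in $\xi$ and $c_1,\ldots,c_k$, because $V\ge0$. Dualizing the constraints $c_i\le\sum_{j:\,i\in\cN_j}\xi_j$ gives
\[
\ell(u)=\min_{\pi\in[0,\infty)^k}\Big[\sum_{j=1}^p\Big(\omega|x_{0j}^Tu_0|-\rho+\sum_{i\in\cN_j}\pi_i\Big)_++\sum_{i=1}^k\max\big\{\sqrt d\,\psi_0(u_i),\ \sqrt d\,\psi_1(u_i)-\pi_i\big\}\Big].
\]
The first sum penalizes violations of Dantzig constraints whose levels vary from one covariate to another. Since $J\le e^d=O(p)$, the selector is a single second-order cone program of size polynomial in $n$ and $p$.

It can also be written in Dantzig form, with a convex objective and a fixed convex constraint on the residual. Set aside the last observation, build $\ell$ from the others, and leave the last coordinate of $e$ free in \eqref{pen}. Then
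\[
\text{minimize}\quad g(\beta)-n(X\beta)_n\quad\text{subject to}\quad \ell(y-X\beta)\le n(y-X\beta)_n.
\]
The free coordinate moves $(X\beta)_n$ without affecting $\ell$ or $g$. Hence the constraint is active at the optimum, where the objective equals $\ell+g-ny_n$. The last fitted value has error $\varepsilon_n-\ell/n$, and the proof of Theorem \ref{T2} gives $0\le\ell\le Cn$ at every solution. The prediction bound therefore persists.

The constants in the construction are very large. It establishes the attainable rate and is not proposed for data analysis, so we report no numerical studies.

\section{Discussion}\label{Sec5}

For Gaussian designs at the minimal order of signal strength, we have determined how much of the factor $\log p$ a convex loss and a convex penalty can remove. Three questions remain. The bounds in Theorem \ref{T1} differ by the factor $\log^2(\lambda/\lambda_*)$ in the second term, and we do not know the exact dependence on $\lambda$ when $\lambda/\lambda_*\to\infty$. The upper bound is proved for standard Gaussian designs with $\sigma$ and the sparsity bound $s$ known, whereas the lower bounds need only Condition \ref{C1}. Finally, the lower bounds do not cover tuning parameters chosen from the response in a separate step.

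\appendix
\section*{Appendix: Proofs of main results}

By rescaling, we take $\sigma=1$ throughout. We use the following fact (Davidson and Szarek, 2001). For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt a$, with probability at least $1-2e^{-x^2/2}$.

\subsection*{Proof of Theorem \ref{T1}}

The upper bound is Theorem \ref{T2} with $x=2$, since $p$ is large when $C_0$ is large. For the lower bound, the singular value estimate and a union bound over supports show that Condition \ref{C1} holds with $\kappa=1/2$ with probability at least $0.9$. Also $L\asymp\log p$ because $p\ge s^2$, and hence $\Lambda\le C\log(\lambda/\lambda_*)$. The prior in Theorem \ref{T3} does not depend on $X$, so we may apply that theorem conditionally on $X$ and on the randomization. The prior average of the probability of meeting the lower bound is at most $1/4+0.1<1/2$. \qed

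\subsection*{Proof of Lemma \ref{L1}}

Let $t=\gamma\sqrt d$, which is large when $d_0$ is large, and let $\bar\Phi$ be the standard normal tail function. For $G\sim N(0,1)$ and $t\ge1$,
\begin{equation}\label{tail}
E(G-t)_+\le\bar\Phi(t)/t,\qquad \bar\Phi(t+1/t)\ge e^{-5/2}\,\bar\Phi(t).
\end{equation}
The first bound follows by integrating Mills' inequality. The second follows from the first by applying Jensen's inequality to $\bar\Phi(t+1/t)=E[\exp\{-G/t-1/(2t^2)\};\,G>t]$.

Take $J=\lceil100/\bar\Phi(t)\rceil$, so that $\log J\le t^2\le d$ for large $t$. Draw $a_1,\ldots,a_J$ independently from $N(0,I_d/d)$, and draw $z\sim N(0,I_d)$ independently of them. Put $x_l=(a_l^Tz-\gamma\|z\|)_+$. Then $x_l=d^{-1/2}\|z\|(G_l-t)_+$, where the $G_l=\sqrt d\,a_l^Tz/\|z\|$ are independent standard normal variables. By \eqref{tail} and Markov's inequality,
\[
\pr\big(\max_lG_l<t+1/t\big)\le\exp(-100e^{-5/2})<0.001,\qquad \pr\Big\{\sum_l(G_l-t)_+>10^5/t\Big\}<0.002.
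\]
Moreover, $1/2\le d^{-1/2}\|z\|\le2$ with probability tending to one. By Bernstein's inequality, the bounds
\begin{equation}\label{gram}
|a_l^Ta_{l'}-1_{\{l=l'\}}|\le10\gamma\quad\text{for all } l,l'
\end{equation}
fail with probability at most $2J^2\exp\{-d(10\gamma)^2/8\}\le2e^{-10t^2}$. By Fubini's theorem, for large $d$ we can therefore fix vectors that satisfy \eqref{gram} and for which $\max_lx_l\ge\tau$ and $\sum_lx_l\le W/2$ with probability at least $0.99$ over $z$. In particular $\|a_l\|\le2$. The $x_l$ are positively homogeneous in $z$. So for $z\sim N(0,\sigma_z^2I_d)$ with $1\le\sigma_z\le2$, we have $\max_lx_l\ge\tau$ and $\sum_lx_l\le W$ with probability at least $0.99$. We work on this event.

Write $D(u)=F(u)-\gamma\|u\|\ge0$. Then $D(z)=\max_lx_l\ge\tau$, so $V(z)=0$. The vector $e^*=\sum_lx_la_l$ lies in $\cK$, and every element of $\cK$ has norm at most $2W$. By \eqref{gram},
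\[
a_l^T(z-e^*)\le a_l^Tz-x_l+10\gamma W\le\gamma\|z\|+10\gamma W\le\gamma\|z-e^*\|+12\gamma W.
\]
Hence $D(z-e^*)\le12\gamma W\le\tau$. Now $\psi_1=2\gamma\|\cdot\|+\max\{2D,D+\tau\}$. Comparing a minimizer $e$ with $e^*$ gives
\[
D(z-e)\le D(z-e^*)+2\gamma\|e-e^*\|\le20\gamma W\le\tau/2.
\]
Thus $V(z-e)\ge\tau/2$. \qed

\subsection*{Proof of Theorem \ref{T2}}

We exhibit a candidate solution and a strict dual certificate, following the primal-dual witness method of Wainwright (2009). Note that $\sqrt d\,\tau$ and $\sqrt d\,W$ are absolute constants, so $h\le C\lambda_*$. For large $C_0$ we have $d\ge d_0$. Almost surely $XX^+=I_n$, so the program is equivalent to minimizing
\[
Q(b,t,e)=\ell(y-Xb-e)+\nu\|t\|_1
\]
over the triples that satisfy the constraints on $(b,t,e)$ in \eqref{pen}.

Let $S=\supp(\beta_0)$ and $\varsigma=\sgn(\beta_{0,S})$. Let $Z$ consist of the columns of $X_0$ in $S$, and put $\Gamma=Z^TZ$. If $S$ is empty, the terms involving these objects are absent. Let $b^\circ$ be the least squares estimator on $S$ computed from block $0$, and put
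\[
\delta=b^\circ_S-\beta_{0,S}=\Gamma^{-1}Z^T\varepsilon_0,\qquad r=y-Xb^\circ=\varepsilon-X_S\delta.
\]

\medskip\noindent\textbf{High probability events.}
Each event in this paragraph fails with probability $O(1/p)$. The singular value estimate gives
\begin{equation}\label{E1}
\lambda_{\min}(\Gamma)\ge n/4,\qquad \|X_S\|_{\rm op}\le2\sqrt n,\qquad \|X^+\|_{\rm op}\le4/\sqrt p,\qquad \|\varepsilon\|\le2\sqrt n.
\end{equation}
Given $X$, we have $\delta\sim N(0,\Gamma^{-1})$. A standard normal variable exceeds $2\sqrt{\log p}$ in magnitude with probability at most $2p^{-2}$, so
\begin{equation}\label{E2}
\|\delta\|_\infty\le4\lambda_*,\qquad \|\Gamma^{-1}\delta\|_\infty\le16\lambda_*/n.
\end{equation}
For large $C_0$ it follows that $\|\delta\|\le1$, $\|r\|\le4\sqrt n$, $\sgn(b^\circ_S)=\varsigma$ and $\min_{j\in S}|b^\circ_j|\ge h$. The vector $r$ is independent of the columns outside $S$. Together with the normal equations, this gives
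\begin{equation}\label{E3}
x_{0j}^Tr_0=0\quad(j\in S),\qquad |x_{0j}^Tr_0|\le8(n\log p)^{1/2}\quad(j\notin S).
\end{equation}
For $j\in S$, block inversion yields
\[
(\Gamma^{-1}\varsigma)_j=(\Gamma^{-1})_{jj}\big(\varsigma_j-x_{0j}^TZ_{-j}\Gamma_{-j}^{-1}\varsigma_{-j}\big),\qquad \Gamma_{-j}=Z_{-j}^TZ_{-j}.
\]
Given $Z_{-j}$, the subtracted term is centered normal with variance $\varsigma_{-j}^T\Gamma_{-j}^{-1}\varsigma_{-j}$. This variance is at most $4s/n$ when $\lambda_{\min}(\Gamma_{-j})\ge n/4$, as is implied by \eqref{E1}. Since $n\ge C_0s\log p$, we obtain
\begin{equation}\label{E4}
\|\Gamma^{-1}\varsigma\|_\infty\le8/n.
\end{equation}

Given $(X_0,\varepsilon_0)$, the vectors $r_1,\ldots,r_k$ are independent $N\{0,(1+\|\delta\|^2)I_d\}$ and are independent of the sets $\cN_j$. Call a block $i\in\cN_j$ \emph{clean for $j$} if $z=r_i$ satisfies \eqref{good} and $i\notin\cN_{j'}$ for all $j'\in S\setminus\{j\}$. When $\|\delta\|\le1$, the $m$ blocks of $\cN_j$ are clean independently of one another, each with probability at least $0.98$. By Hoeffding's inequality and a union bound, outside an event of probability $p\exp\{-2m(0.03)^2\}\le1/p$,
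\begin{equation}\label{E5}
\text{for every } j\le p,\text{ at least } 0.95m \text{ blocks of } \cN_j \text{ are clean for } j.
\end{equation}

\medskip\noindent(1) \emph{The candidate.}
Let $O=\bigcup_{j\in S}\cN_j$. For $1\le i\le k$, define
\[
\Psi_i(z)=\min_{e\in\cK}\psi_1(z-e)\quad(i\in O),\qquad \Psi_i=\psi_0\quad(i\notin O).
\]
These functions are convex and $4$-Lipschitz. For $i\in O$, let $e^\circ_i$ attain the minimum at $z=r_i$, and set the other blocks of $e^\circ$ to zero. Put $t^\circ_j=|b^\circ_j|$ and $u^\circ=r-e^\circ$. The triple $(b^\circ,t^\circ,e^\circ)$ is feasible, because $c_i(t^\circ/h)=1$ for $i\in O$.

We claim that $\xi=1_S$ attains the maximum in \eqref{loss} at $u^\circ$. For every $\xi\in[0,1]^p$ and every $i$,
\[
c_i(\xi)-c_i(1_S)\le\sum_{j\notin S:\,i\in\cN_j}\xi_j.
\]
If $i$ is clean for some $j\in S$, we may also subtract $1-\xi_j$ from the right side. Write $V_i=V(u^\circ_i)\in[0,\tau]$. By \eqref{E3}, replacing $1_S$ by $\xi$ increases the bracket in \eqref{loss} by at most
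\[
\sum_{j\in S}(1-\xi_j)\Big(\rho-\sqrt d\sum_{i\text{ clean for }j}V_i\Big)+\sum_{j\notin S}\xi_j\Big(\omega|x_{0j}^Tr_0|-\rho+\sqrt d\sum_{i\in\cN_j}V_i\Big).
\]
A block that is clean for $j\in S$ has $V_i\ge\tau/2$. By \eqref{E5}, the first parenthesis is at most $(0.25-0.475)m\sqrt d\,\tau<0$. A block that is clean for $j\notin S$ lies outside $O$ and has $V_i=0$. So the second parenthesis is at most $3200\log p-0.2\,m\sqrt d\,\tau<0$. This proves the claim, and therefore
\begin{equation}\label{Q0}
Q^\circ:=Q(b^\circ,t^\circ,e^\circ)=-\rho|S|+\sqrt d\sum_{i=1}^k\Psi_i(r_i)+\nu\|b^\circ\|_1.
\end{equation}

\medskip\noindent(2) \emph{Comparison with other feasible points.}
Let $(b,t,e)$ be feasible, and put $\Delta=b-b^\circ$ and $\chi=Z^TX_0\Delta$. We bound $\ell$ from below by taking $\xi=1_S$. For $i\in O$ we have $e_i\in\cK$, so
\[
\psi_1(r_i-X_i\Delta-e_i)\ge\Psi_i(r_i-X_i\Delta).
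\]
For $i\notin O$ we have
\[
\psi_0(r_i-X_i\Delta-e_i)\ge\Psi_i(r_i-X_i\Delta)-4\|e_i\|.
\]
Only covariates outside $S$ contribute to $c_i(t/h)$ when $i\notin O$. Hence
\[
4\sqrt d\sum_{i\notin O}\|e_i\|\le8\sqrt d\,Wmh^{-1}\|t_{S^c}\|_1=(\nu/2)\|t_{S^c}\|_1.
\]

Let $v_i$ be the subgradient of least norm of $\sqrt d\,\Psi_i$ at $r_i$. Put $v=(0,v_1,\ldots,v_k)\in\R^n$ and $w=X^Tv$, and note that $\|v\|^2\le16kd\le8n$. Using $\|t_S\|_1\ge\|b^\circ\|_1+\varsigma^T\Delta_S$ and \eqref{Q0}, we obtain
\[
Q(b,t,e)-Q^\circ\ge\omega\|\chi\|_1-w^T\Delta+\nu\varsigma^T\Delta_S+(\nu/2)\|t_{S^c}\|_1.
\]
Define $\zeta=\Gamma^{-1}(\nu\varsigma-w_S)$ and $\widetilde v=(Z\zeta,v_1,\ldots,v_k)$. Since $\chi=\Gamma\Delta_S+Z^TX_{0,S^c}\Delta_{S^c}$, we have
\[
\nu\varsigma^T\Delta_S-w^T\Delta=\zeta^T\chi-\widetilde v^{\,T}X_{S^c}\Delta_{S^c}.
\]
As $|\Delta_j|\le t_j$ for $j\notin S$, it follows that
\begin{equation}\label{gap}
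Q(b,t,e)-Q^\circ\ge(\omega-\|\zeta\|_\infty)\|\chi\|_1+\big(\nu/2-\|X_{S^c}^T\widetilde v\|_\infty\big)\|t_{S^c}\|_1.
\end{equation}

\medskip\noindent(3) \emph{The certificate is strict.}
Condition on $Z$, $\varepsilon_0$, $r$ and the sets $\cN_j$. These determine $\Gamma$, $\delta$ and $v$. The rows of $X_S$ outside block $0$ are then independent and Gaussian. Each has mean $-\delta/(1+\|\delta\|^2)$ times the corresponding entry of $r$, and covariance at most $I$. Thus $w_S$ is Gaussian with mean $-(r^Tv)\delta/(1+\|\delta\|^2)$ and covariance at most $9nI$. When $\|r\|\le4\sqrt n$, we have $|r^Tv|\le12n$. Using \eqref{E2} and $\lambda_{\min}(\Gamma)\ge n/4$, we find that outside an event of probability $O(1/p)$,
\[
\|w_S\|_\infty\le(48+6)(n\log p)^{1/2},\qquad \|\Gamma^{-1}w_S\|_\infty\le(192+24)\lambda_*.
\]
With \eqref{E4} this gives $\|\zeta\|_\infty\le376\lambda_*<\omega$. It also gives
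\[
\|Z\zeta\|^2\le(4/n)\|\nu\varsigma-w_S\|^2\le4\cdot74^2\,s\log p\le n,
\]
so $\|\widetilde v\|\le3\sqrt n$. The vector $\widetilde v$ is independent of $X_{S^c}$. Hence $\|X_{S^c}^T\widetilde v\|_\infty\le6(n\log p)^{1/2}<\nu/2$ outside a further event of probability $2/p$.

\medskip\noindent(4) \emph{The losses.}
Both coefficients in \eqref{gap} are now positive. So the candidate is optimal, and every optimal triple has $t_{S^c}=0$ and $\chi=0$. These equalities force $\Delta=0$. Every solution thus has the form $\hb=b^\circ+X^+e$, with
\[
\|e\|^2\le4kW^2\le Ck/d\le C\{s+(s\log p)^2/n\}.
\]
The variable $\delta^T\Gamma\delta$ is $\chi^2_{|S|}$, so it is at most $2s+3x$ with probability at least $1-e^{-x}$. By \eqref{E1},
\[
\|\delta\|^2\le4\delta^T\Gamma\delta/n,\qquad \|X_S\delta\|^2\le16\,\delta^T\Gamma\delta,\qquad \|X^+e\|^2\le16\|e\|^2/p.
\]
Since $X(\hb-\beta_0)=X_S\delta+e$, the theorem follows.

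We also record the bound used in Section \ref{Sec4}. Taking $\xi=0$ shows that $\ell\ge0$. At a solution, $\|t\|_1\ge\|b^\circ\|_1$, so \eqref{Q0} gives $\ell\le\sqrt d\sum_{i=1}^k(4\|r_i\|+\tau)\le Cn$. \qed

\subsection*{Proof of Theorem \ref{T3}}

We first prove a volume inequality and apply it to a packing. These two steps are also used for Theorem \ref{T4}. The determinant argument is modeled on the transport proofs of Brunn--Minkowski type inequalities (McCann, 1997; Barthe, 1998; Alesker et al., 1999). Derivative formulas of the kind used here appear in Bellec and Shen (2022).

\begin{lemma}\label{L2}
Fix $X$, $\ell$ and $g$. There are a Borel set $\mathcal D\subset\R^n$ and a Borel map $\hb:\mathcal D\to\R^p$ with the following properties. Whenever \eqref{class} has a solution, $y\in\mathcal D$ and $\hb(y)$ is the solution of least norm. Moreover, put $T_c(y)=y+(c-1)X\hb(y)$, and let $\eta,K>0$ and $\alpha\in[0,1]$ satisfy $\eta^\alpha K^{1-\alpha}\ge1$. Then for all positive continuous probability densities $\phi_1,\phi_2$ on $\R^n$,
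\begin{equation}\label{vol}
\int_{\mathcal D}\phi_1\{T_\eta(y)\}^\alpha\,\phi_2\{T_K(y)\}^{1-\alpha}\,dy\le1.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\ell$ and $g$ are finite and smooth and that $g$ is strongly convex. The solution is unique and is characterized by $X^T\nabla\ell(y-X\hb)=\nabla g(\hb)$. Let $A=\nabla^2\ell\succeq0$ and $B=\nabla^2g\succ0$ at the solution. By the implicit function theorem, $y\mapsto X\hb(y)$ is smooth, with Jacobian $X(X^TAX+B)^{-1}X^TA$. Its eigenvalues $t_1,\ldots,t_n$ are those of the symmetric matrix $A^{1/2}X(X^TAX+B)^{-1}X^TA^{1/2}$, so they lie in $[0,1]$. For $c>0$, the weighted arithmetic-geometric mean inequality gives
\[
\det\nabla T_c=\prod_i(1-t_i+ct_i)\ge c^{\sum_it_i}.
\]
Hence $(\det\nabla T_\eta)^\alpha(\det\nabla T_K)^{1-\alpha}\ge1$.

Each $T_c$ is injective. Indeed, suppose that $T_c(y)=T_c(y')$, with solutions $\beta,\beta'$ and residuals $u,u'$. Then $u-u'=-cX(\beta-\beta')$, so
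\[
0\le\{\nabla\ell(u)-\nabla\ell(u')\}^T(u-u')=-c\{\nabla g(\beta)-\nabla g(\beta')\}^T(\beta-\beta').
\]
Strong convexity forces $\beta=\beta'$, and then $y=y'$. By H\"older's inequality and a change of variables, the left side of \eqref{vol} is at most
\[
\Big\{\int\phi_1(T_\eta)\det\nabla T_\eta\Big\}^\alpha\Big\{\int\phi_2(T_K)\det\nabla T_K\Big\}^{1-\alpha}\le1.
\]

In general, let $\ell^{(i)}(u)=\inf_{u'}\{\ell(u')+i\|u-u'\|\}$. For large $i$, these functions are finite, convex and Lipschitz, and they increase to $\ell$. By mollification, choose a smooth convex $\ell_i$ with $|\ell_i-\ell^{(i)}|\le1/i$. Define $g^{(i)}$ and $g_i$ in the same way. Let $\beta_{ij}(y)$ minimize $\ell_i(y-X\beta)+g_i(\beta)+\|\beta\|^2/j$. Let $\mathcal D$ be the Borel set on which the iterated limit $\hb=\lim_j\lim_i\beta_{ij}$ exists. Two applications of Fatou's lemma give \eqref{vol}.

Suppose finally that \eqref{class} has a solution at $y$. Let $\beta_j$ be the unique minimizer of $\ell(y-X\beta)+g(\beta)+\|\beta\|^2/j$, and let $m_j$ be the minimum. For $i\ge i'$,
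\[
\ell^{(i')}(y-X\beta_{ij})+g^{(i')}(\beta_{ij})+\|\beta_{ij}\|^2/j\le m_j+4/i.
\]
So $(\beta_{ij})_i$ is bounded. Letting $i\to\infty$ along a subsequence, and then $i'\to\infty$, shows that every limit point equals $\beta_j$. Let $\beta^*$ be the solution of least norm. Comparison with $\beta^*$ gives $\|\beta_j\|\le\|\beta^*\|$, and by lower semicontinuity every limit point of $(\beta_j)$ solves \eqref{class}. Hence $\beta_j\to\beta^*$.
\end{proof}

It suffices to prove Theorems \ref{T3} and \ref{T4} for this map $\hb$, with $y\notin\mathcal D$ counted as a failure. Put $q=\lfloor p/s\rfloor$ and $H=sL\ge10$, and let $\phi$ be the standard normal density on $\R^n$.

\medskip\noindent\textbf{A packing.}
Fix $s$ disjoint groups of $q$ covariates and a number $A>0$ with $A\ge\sqrt n\lambda$. Consider the vectors that have exactly one nonzero entry in each group, with value in $[A,2A]$, and no other nonzero entries. This set has $s$-dimensional volume $(qA)^s$. Take a maximal subset whose pairwise distances exceed $\varrho=2\sqrt{2H}/\kappa$, and let $N$ be its size. The closed balls of radius $\varrho$ about its points cover the set.

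Each such ball meets only supports that differ from that of its center in at most $\varrho^2/(2A^2)$ groups. There are at most $2^sq^{\varrho^2/(2A^2)}$ of these supports, and on each the ball has volume at most $(2\pi e/s)^{s/2}\varrho^s$. Since $8\sqrt{\pi e}<24$, we obtain
\begin{equation}\label{pack}
\log N\ge H-\frac{4sL^2}{\kappa^2A^2}+s\log\frac{\kappa A}{24\sqrt L}.
\end{equation}
After division by $\sqrt n$, the $N$ points lie in $\cB(s,\lambda)$. We give them the uniform prior and index them by their mean vectors $\theta=X\beta_0$. By Condition \ref{C1},
\begin{equation}\label{sep}
\|\theta\|\le2A\sqrt s/\kappa,\qquad \|\theta-\theta'\|>2\sqrt{2H}\quad(\theta\ne\theta').
\end{equation}

\medskip\noindent\textbf{The basic inequality.}
For $y=\theta+z\in\mathcal D$, write $e=X\hb(y)-\theta$. Then
\begin{equation}\label{Tc}
T_c(\theta+z)=c\theta+z+(c-1)e.
\end{equation}
Let $0<R\le\sqrt{2H}$. Suppose that $G_\theta\subset\{z:\theta+z\in\mathcal D,\ \|e\|\le R\}$ are Borel sets whose standard Gaussian measures average at least $1/5$. By \eqref{sep}, the sets $\theta+G_\theta$ are disjoint. Let $\eta<1<K$, and suppose that for some density $\phi_2$ and constants $U_1,U_2$,
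\[
\phi\{T_\eta(\theta+z)\}\ge\phi(z)\exp(-U_1),\qquad \phi_2\{T_K(\theta+z)\}\ge N^{-1}\phi(z)\exp(-U_2)
\]
for all $\theta$ and all $z\in G_\theta$. Put $M=\log(1/\eta)/\log K$ and $\alpha=1/(1+M)$, so that $\eta^\alpha K^{1-\alpha}=1$. Apply \eqref{vol} with $\phi_1=\phi$, and restrict the integral to the sets $\theta+G_\theta$. This gives $N^\alpha\exp\{-\alpha U_1-(1-\alpha)U_2\}\le5$, that is,
\begin{equation}\label{basic}
\log N\le U_1+MU_2+(1+M)\log5.
\end{equation}
By \eqref{Tc}, we may take for $U_1$ any upper bound, valid on all the sets $G_\theta$, for
\begin{equation}\label{U1}
\eta z^T\theta-(1-\eta)z^Te+(\eta\|\theta\|+R)^2/2.
\end{equation}

\medskip\noindent(1) \emph{The second-order term.}
Take
\[
A=\max\{\sqrt n\lambda,\ 24\sqrt L/\kappa\},\qquad \eta=\kappa\sqrt L/(20A),\qquad K=2,\qquad R=H/(10M\sqrt n).
\]
Then $\log N\ge0.99H$ by \eqref{pack}, and $\eta\|\theta\|\le\sqrt H/10$ by \eqref{sep}. Also $8\le M\le C(\kappa)\Lambda$, and $R\le\sqrt H/10$ because $H\le n$.

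Suppose that $\pr(\|e\|\le R)>1/4$ under the prior. Let $G_\theta$ be the set on which $\|e\|\le R$, $\|z\|\le2\sqrt n$ and $z^T\theta\le\sqrt H\|\theta\|$. Each of the last two conditions fails with probability at most $\exp(-5)$, so the measures of the $G_\theta$ average at least $1/5$. By \eqref{U1}, we may take $U_1=0.12H+2R\sqrt n$. Let $\phi_2$ be the average over $\theta$ of the densities of $N(2\theta,I_n)$. On $G_\theta$ we have $z^Te+\|e\|^2/2\le3R\sqrt n$, so we may take $U_2=3R\sqrt n$. Since $M\ge8$, inequality \eqref{basic} becomes
\[
0.99H\le0.12H+4MR\sqrt n+2M=0.52H+2M.
\]
This is false if $M\le H/5$. In that case, therefore,
\begin{equation}\label{second}
\pr\big\{\|e\|^2\le H^2/(100M^2n)\big\}\le1/4.
\end{equation}

\medskip\noindent(2) \emph{The oracle term.}
Fix a support of size $s$. Let $\beta_0$ be uniform on an $s$-dimensional ball of radius $\sqrt{s/n}$ with that support, placed so as to lie in $\cB(s,\lambda)$. By Condition \ref{C1}, the mutual information between $\beta_0$ and $y$ is at most $s/(2\kappa^2)$. Also, $X\beta_0$ falls in any given ball of radius $R$ with probability at most $\{R/(\kappa\sqrt s)\}^s$. For $R<\kappa\sqrt s$, Fano's inequality gives, for any estimator,
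\[
\pr(\|e\|\le R)\le\frac{s/(2\kappa^2)+\log2}{s\log(\kappa\sqrt s/R)}.
\]
The right side is at most $1/4$ when $R^2=c(\kappa)s$ for a small enough $c(\kappa)>0$.

If $H^2/(100M^2n)\le s$, we use the prior of step (2). Otherwise $M\le H/5$, and we use \eqref{second}. Since $\PL(\hb)=\|e\|^2/n$ and $M\le C(\kappa)\Lambda$, the theorem follows in both cases. \qed

\subsection*{Proof of Theorem \ref{T4}}

We keep the notation of the previous proof, and $C_1,C_2$ denote constants that depend only on $\kappa$. Take $A=L+\sqrt n\lambda$ and $\eta=1/A$. By \eqref{pack} and \eqref{sep},
\begin{equation}\label{pack2}
\log N\ge H+s\log A-C_1s\sqrt L,\qquad \eta\|\theta\|\le2\sqrt s/\kappa.
\end{equation}
Let $0<R\le\sqrt{2H}$, and suppose that $\pr\{\FP(\hb)\le f,\ \|e\|\le R\}>1/4$. We derive a lower bound on $R$.

\medskip\noindent(1) \emph{Correlation between the error and the noise.}
Apply \eqref{vol} with $\alpha=0$, $K=1+3/R$ and $\phi_2=\phi(\cdot-K\theta)$. By \eqref{Tc},
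\[
E\big[\exp\{-3z^Te/R-9\|e\|^2/(2R^2)\};\ \theta+z\in\mathcal D\big]\le1.
\]
Hence $\pr(\|e\|\le R,\ z^Te<-3R)\le\exp(-9/2)$. Let $G_\theta$ be the set on which
\[
\FP(\hb)\le f,\qquad \|e\|\le R,\qquad z^Te\ge-3R,\qquad z^T\theta\le3\|\theta\|.
\]
The measures of these sets average at least $1/4-2\exp(-9/2)>1/5$. By \eqref{U1} and \eqref{pack2}, we may take $U_1=R^2/2+C_2s\sqrt L$.

\medskip\noindent(2) \emph{Use of sparsity.}
For $I\subset\{1,\ldots,p\}$, let $P_I$ be the orthogonal projection onto the span of the columns of $X$ in $I$. For an arbitrary $K>1$, let $\phi_2$ be the average of the densities of $N(K\theta,I_n+K^2P_I)$ over all $\theta$ and all $I$ with $|I|\le s+f$. For $z\in G_\theta$, the error $e$ lies in the range of one such $P_I$. By the Cauchy--Schwarz inequality,
\[
\|P_Iz+(K-1)e\|^2\le(1+K^2)(\|P_Iz\|^2+\|e\|^2).
\]
There are at most $2^p$ sets $I$. In view of \eqref{Tc}, we may therefore take
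\[
U_2=p\log2+\tfrac12(s+f)\log(1+K^2)+R^2/2.
\]
Now let $K\to\infty$ in \eqref{basic}. Then $M=\log A/\log K\to0$ and $MU_2\to(s+f)\log A$, so
\[
\log N\le R^2/2+C_2s\sqrt L+(s+f)\log A+\log5.
\]
The term $s\log A$ cancels against the same term in \eqref{pack2}. We conclude that
\[
R^2\ge2sL-2f\log A-2(C_1+C_2+1)s\sqrt L.
\]
The theorem follows with $C=2(C_1+C_2)+3$. \qed

\section*{References}
\begin{description}
\setlength{\itemsep}{0pt}
\item Alesker, S., Dar, S. and Milman, V. (1999). A remarkable measure preserving diffeomorphism between two convex bodies in $\R^n$. \textit{Geom. Dedicata} \textbf{74}, 201--212.
\item Baes, M., Diehl, M. and Necoara, I. (2008). Every continuous nonlinear control system can be obtained by parametric convex programming. \textit{IEEE Trans. Automat. Control} \textbf{53}, 1963--1967.
\item Barthe, F. (1998). On a reverse form of the Brascamp--Lieb inequality. \textit{Invent. Math.} \textbf{134}, 335--361.
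\item Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
\item Bellec, P. C. and Shen, Y. (2022). Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. In \textit{Proc. Conference on Learning Theory}.
\item Bickel, P. J., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. \textit{Ann. Statist.} \textbf{37}, 1705--1732.
\item Bloom, B. H. (1970). Space/time trade-offs in hash coding with allowable errors. \textit{Comm. ACM} \textbf{13}, 422--426.
\item Cand\`es, E. J. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \textit{Ann. Statist.} \textbf{35}, 2313--2351.
\item Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \textit{Ann. Statist.} \textbf{50}, 170--196.
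\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \textit{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \textit{J. Amer. Statist. Assoc.} \textbf{96}, 1348--1360.
\item Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. \textit{Ann. Statist.} \textbf{47}, 3069--3098.
\item Kong, Y., Zheng, Z. and Lv, J. (2016). The constrained Dantzig selector with enhanced consistency. \textit{J. Mach. Learn. Res.} \textbf{17}, 1--22.
\item McCann, R. J. (1997). A convexity principle for interacting gases. \textit{Adv. Math.} \textbf{128}, 153--179.
\item Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \textit{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{1807}, 169--187. Springer.
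\item Ndaoud, M. (2019). Interplay of minimax estimation and minimax support recovery under sparsity. In \textit{Proc. Algorithmic Learning Theory}.
\item Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.
\item Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \textit{IEEE Trans. Inform. Theory} \textbf{57}, 6976--6994.
\item Su, W., Bogdan, M. and Cand\`es, E. J. (2017). False discoveries occur early on the Lasso path. \textit{Ann. Statist.} \textbf{45}, 2133--2150.
\item Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \textit{IEEE Trans. Inform. Theory} \textbf{55}, 2183--2202.
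\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \textit{Ann. Statist.} \textbf{38}, 894--942.
\item Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \textit{Electron. J. Statist.} \textbf{11}, 752--799.
\end{description}

\end{document}
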